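# Uniqueness in Vector-Valued Chebyshev Approximation: A Quadratic Limit on the Number of Parameters in Three or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear Chebyshev approximation of a vector-valued function in the Euclidean norm is a basic example of a semi-infinite program with second-order cone constraints. For real scalar functions of several variables, Mairhuber's theorem says that the solution can be unique for every continuous target only if there is a single parameter. We ask how many parameters are possible for functions with $m$ components.

Let the index set be a compact subset of $\mathbb R^\ell$ with nonempty interior. For $\ell\ge3$, we prove that the largest possible number is finite and equals $m+m^2/\ell$ up to absolute constant factors. For complex approximation with $\ell=3,4$, it is asymptotic to $m^2/2$. For real approximation, it is asymptotic to $m^2/2$ when $\ell=2$ and $m$ is odd, and to $m^2/4$ when $\ell=3,4$ and $m\equiv2\pmod 4$. In each of these three cases we find its exact value for infinitely many $m$. We also show that, for $\ell\ge3$ and fixed $m$, every system with $n$ parameters has a target whose solution set has dimension at least $n/(m+1)-O(\log n)$.

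## 1 Introduction

We study the approximation problem

$$\underset{u\in\mathbb K^n}{\text{Minimize}}\quad \max_{t\in T}\|\Phi(t)-F(t)u\|, \tag{1.1}$$

where $\mathbb K$ is $\mathbb R$ or $\mathbb C$, the set $T\subset\mathbb R^\ell$ is compact with nonempty interior, and the *system* $F:T\to\mathbb K^{m\times n}$ and the *target* $\Phi:T\to\mathbb K^m$ are continuous. With the second-order cone $\mathcal K:=\{(v,z)\in\mathbb R\times\mathbb K^m\mid v\ge\|z\|\}$, it becomes the semi-infinite conic program

$$\begin{array}{ll}\text{Minimize}& v\\ \text{subject to}& (v,\ \Phi(t)-F(t)u)\in\mathcal K\quad\text{for all }t\in T.\end{array} \tag{1.2}$$

Okuno, Hayashi and Fukushima [13] use (1.2) as the motivating application of their regularized explicit exchange method. With suitable tolerances, their iterates converge to the solution of least norm. When there are several solutions, this selection generally depends on the basis of the approximating space. In their experiments $T$ is an interval, where polynomials give uniqueness with arbitrarily many parameters. Their formulation, however, allows index sets of any dimension. This raises the following question.

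> Given $T$ and $m$, how large can $n$ be if $F$ is to make the solution of (1.1) unique for every target?

We call such an $F$ a *Chebyshev system*, and we call $n$ *admissible* if one exists. We write $N_{\mathbb K}(m)$ for the supremum of the admissible $n$.

For $m=1$ the answer is classical. Mairhuber [11] and Curtis [8] showed that $N_{\mathbb R}(1)=1$ when $\ell\ge2$, and the work of Schoenberg and Yang [15] gives $N_{\mathbb C}(1)=1$ when $\ell\ge3$. For general $m$, Zukhovitskii and Stechkin [16] characterized Chebyshev systems by interpolation properties. The closest earlier result that we know is due to Morozov [12]: if $\mathbb K=\mathbb R$, $m$ is odd and $n=km$ with $k\ge2$, then a compact space carrying a Chebyshev system embeds in a circle. This does not bound $N_{\mathbb R}(m)$, since $n$ need not be a multiple of $m$. We shall see that many other values are admissible.

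A related subject is that of $k$-regular maps, which are scalar systems that can interpolate at any $k$ points. Lower bounds on their size were obtained from characteristic classes by Cohen and Handel [7] and by later authors; see [1, 2]. Buczyński, Januszkiewicz, Jelisiejew and Michałek [5] constructed such maps from punctual Hilbert schemes, and Jelisiejew and Keneshlou [9] extended this construction to vector values. We use both methods. Our problem differs in that interpolation can always be achieved by adding parameters, whereas uniqueness constrains $n$ from both sides.

Our first result gives the order of growth. For all $\ell\ge3$ and $m\ge1$,

$$\frac15\Big(m+\frac{m^2}{\ell}\Big)\le N_{\mathbb R}(m)\le N_{\mathbb C}(m)\le\max\Big\{2m,\ \frac{8m^2}{\ell}\Big\}. \tag{1.3}$$

Our second result gives sharp constants in three low-dimensional cases. For example, if $\ell=3$ or $4$, then $N_{\mathbb C}(m)=m^2/2+O(m\log^2m)$, and $N_{\mathbb C}(m)=(m+1)^2/2-1$ whenever $(m+3)/2$ is a power of a prime other than $3$. We also estimate how large the solution sets must become as $n$ grows.

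Section 2 derives a rank criterion from the KKT conditions of (1.2). Section 3 constructs systems that satisfy it, and Section 4 proves necessary conditions. The main theorems are obtained in Section 5, and Section 6 lists what remains open.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, and $d:=\dim_{\mathbb R}\mathbb K$. For a finite set $S\subset T$, the map $F[S]:\mathbb K^n\to(\mathbb K^m)^S$ sends $u$ to $(F(t)u)_{t\in S}$. A linear map has *full rank* if it is injective or surjective. For a prime $p$, we let $\alpha_p(k)$ be the sum of the base-$p$ digits of $k$, and put

$$g_p(k):=k-\alpha_p(k)=(p-1)\sum_{i\ge1}\lfloor k/p^i\rfloor .$$

The second expression shows that $g_p$ is nondecreasing.

## 2 KKT conditions and the solution set

In this section, we express the size of the solution set in terms of the maps $F[S]$. Problem (1.2) always has a solution, and it satisfies the Slater condition because $v$ can be taken large. The finite KKT theorem of [13] therefore applies. After merging repeated indices and deleting zero multipliers, it reads as follows.

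**Lemma 2.1.** [13, Theorem 2.4] *Let $(u,v)$ solve (1.2). Then there are a nonempty finite set $S\subset T$ and multipliers $(\lambda_t,\eta_t)\in\mathcal K$ with $\lambda_t>0$ $(t\in S)$ such that*

$$\sum_{t\in S}F(t)^*\eta_t=0,\qquad \lambda_tv+\operatorname{Re}\langle\eta_t,\Phi(t)-F(t)u\rangle=0\quad(t\in S). \tag{2.1}$$

**Definition 2.2.** *The number $\sigma(F)$ is the maximum, over all targets $\Phi$, of the dimension over $\mathbb K$ of the $\mathbb K$-affine hull of the solution set of (1.1).*

Thus $F$ is a Chebyshev system exactly when $\sigma(F)=0$. The last assertion of the next proposition is the criterion of [16], and the scalar case of the formula goes back to Rubinstein [14]. We include a proof for completeness.

**Proposition 2.3.** *We have*

$$\sigma(F)=\max\{\dim\ker F[S]\mid S\subset T\text{ is finite and }F[S]\text{ is not surjective}\}.$$

*In particular, $F$ is a Chebyshev system if and only if every $F[S]$ has full rank.*

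*Proof.* Let $(u,v)$ solve (1.2). If $v=0$, then all solutions of (1.1) lie in $u+\ker F[S]$ for every $S$, and $F[S]$ is not surjective when $m|S|>n$.

Suppose $v>0$, and take $S$ from Lemma 2.1. Equality in the Cauchy–Schwarz inequality gives $\|\eta_t\|=\lambda_t>0$ and $\Phi(t)-F(t)u=-v\eta_t/\lambda_t$ for $t\in S$. By the first equation of (2.1), $F[S]$ is not surjective. For any other solution $u'$, the numbers $\lambda_tv+\operatorname{Re}\langle\eta_t,\Phi(t)-F(t)u'\rangle$ are nonnegative and sum to zero. So they all vanish, and $u'$ has the same residuals on $S$ as $u$. Hence $u'-u\in\ker F[S]$. This proves "$\le$".

Conversely, let $(\eta_t)_{t\in S}\neq0$ be orthogonal to the range of $F[S]$, and put $V:=\ker F[S]$. Choose $\delta>0$ so that $\omega(t):=\delta\|F(t)|_V\|\le1$ on $T$, where the operator norm is meant. Choose a continuous $h:T\to\mathbb K^m$ with $\|h(t)\|\le1$ on $T$ and $h(t)=\eta_t/\|\eta_t\|$ whenever $\eta_t\ne0$. Put $\Phi:=(1-\omega)h$. Since $\omega=0$ on $S$, every $u$ satisfies

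$$\sum_{t\in S}\operatorname{Re}\langle\eta_t,\Phi(t)-F(t)u\rangle=\sum_{t\in S}\|\eta_t\|,$$

so the optimal value is at least $1$. If $u\in V$ and $\|u\|\le\delta$, then $\|\Phi(t)-F(t)u\|\le(1-\omega(t))+\omega(t)=1$. The solution set therefore contains a ball in $V$. □

We record three consequences.

* **(P1)** If $km\le n\le(k+1)m$, it suffices to check full rank on sets of $k$ and of $k+1$ points. Indeed, surjectivity passes to subsets and injectivity to supersets.
* **(P2)** A real matrix has the same rank over $\mathbb C$. Hence $N_{\mathbb R}(m)\le N_{\mathbb C}(m)$.
* **(P3)** A complex map of full rank has full rank as a real map. Hence $N_{\mathbb R}(2m)\ge2N_{\mathbb C}(m)$.

## 3 Construction of Chebyshev systems

In this section, $J$ is a finite set of positive integers. We construct polynomial systems for which $F[S]$ has full rank whenever $|S|\in J$.

### 3.1 Index sets of arbitrary dimension

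We begin with a general position argument.

**Lemma 3.1.** *Let $P$ be a finite-dimensional $\mathbb K$-vector space. For each $j\in J$, let $\mathcal H_j$ be a semialgebraic set of subspaces of codimension $j$ in $P$, with*

$$\dim_{\mathbb R}\mathcal H_j<d\,(|n-jm|+1).$$

*Then there is a linear map $\Theta:\mathbb K^n\to P^m$ such that the induced map $\mathbb K^n\to(P/L)^m$ has full rank for all $j\in J$ and $L\in\mathcal H_j$.*

*Proof.* The rank-deficient $jm\times n$ matrices have real codimension $d(|n-jm|+1)$. For fixed $L$, passing from $\Theta$ to the induced map is a linear surjection. Hence the maps $\Theta$ that fail at $L$ have this same codimension. The semialgebraic set of failing pairs $(\Theta,L)$ thus has smaller dimension than the space of all $\Theta$, and so does its projection to that space. Finitely many such projections cannot cover it. □

When $P$ is a space of functions, $\Theta$ defines a system by $F(t)u:=(\Theta u)(t)$. Let $L(S)\subset P$ consist of the functions vanishing on $S$. If $P$ contains all polynomials of degree less than $|S|$, then $P/L(S)\cong\mathbb K^S$, and the induced map is $F[S]$.

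**Proposition 3.2.** *If $|n-jm|+1>j\ell/d$ for all $j\in J$, then there is a polynomial system such that $F[S]$ has full rank whenever $|S|\in J$.*

*Proof.* Let $P$ consist of the $\mathbb K$-valued polynomials on $\mathbb R^\ell$ of degree at most $\max J$. Apply Lemma 3.1 to $\mathcal H_j:=\{L(S)\mid S\subset\mathbb R^\ell,\ |S|=j\}$, which has dimension at most $j\ell$. □

### 3.2 Index sets in $\mathbb K^2$

If $\ell\le2d$, we may regard $T$ as a subset of $\mathbb K^2$. Following the idea of [5], we shrink $T$ towards the origin, so that only the limits of the subspaces $L(S)$ need to be considered.

Let $P_D\subset\mathbb K[z,w]$ consist of the polynomials of degree at most $D$, and let $\mathfrak m$ be the ideal generated by $z$ and $w$. Let $\mathcal I_j$ be the set of ideals of codimension $j$ that contain $\mathfrak m^j$, viewed in a Grassmannian of $\mathbb K[z,w]/\mathfrak m^j$.

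**Lemma 3.3.** (Briançon [4]) *For $\mathbb K=\mathbb C$, the set $\mathcal I_j$ is a projective variety of complex dimension $j-1$.*

For $\mathbb K=\mathbb R$, complexification identifies $\mathcal I_j$ with the real points of this variety. So $\dim_{\mathbb R}\mathcal I_j\le d(j-1)$ for both fields.

**Lemma 3.4.** *Let $S_\nu\subset\mathbb K^2$ be $j$-point sets tending to the origin. After passing to a subsequence, there is an $I\in\mathcal I_j$ such that, for every $D\ge j-1$, the subspace $L(S_\nu)\subset P_D$ converges to $I\cap P_D$.*

*Proof.* By compactness of Grassmannians and a diagonal argument, we may assume that $L(S_\nu)\subset P_D$ converges to a subspace $L_D$ of codimension $j$ for every $D\ge j-1$. The spaces $L_D$, $zL_D$ and $wL_D$ lie in $L_{D+1}$, so $I:=\bigcup_DL_D$ is an ideal.

Take a monomial of degree between $j$ and $D$, and write it as a product of variables. For $i=1,\dots,j$, subtract from the $i$-th factor its value at the $i$-th point of $S_\nu$. The resulting polynomial vanishes on $S_\nu$ and tends to the monomial. Hence $L_D$ contains all these monomials.

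It follows that $L_D\cap P_{j-1}$ has codimension $j$ in $P_{j-1}$. Since it contains $L_{j-1}$, the two are equal. Therefore $I=L_{j-1}\oplus\mathfrak m^j$ belongs to $\mathcal I_j$, and $I\cap P_D=L_D$. □

**Theorem 3.5.** *Suppose $\ell\le2d$. If $|n-jm|\ge j-1$ for all $j\in J$, then there is a polynomial system such that $F[S]$ has full rank for all $S\subset T$ with $|S|\in J$.*

*Proof.* Put $P:=P_{\max J}$ and $\mathcal H_j:=\{I\cap P\mid I\in\mathcal I_j\}$. Lemmas 3.1 and 3.3 give a map $\Theta$, and hence a system $F$ on $\mathbb K^2$.

We claim that $F[S]$ has full rank whenever $|S|\in J$ and $S$ lies in a sufficiently small ball about the origin. Otherwise, for some $j\in J$, there are failing $j$-point sets $S_\nu$ tending to the origin. By Lemma 3.4, we may assume $L(S_\nu)\to L\in\mathcal H_j$. Identifying quotients of $P$ with orthogonal complements, we see that the induced maps converge. The limit map is then rank-deficient, contrary to the choice of $\Theta$.

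Since $T$ is bounded, $t\mapsto F(\delta t)$ has the required property for small $\delta>0$. □

## 4 Necessary conditions for Chebyshev systems

The constructions above require $n$ to keep a distance of order $k$ from $km$. In this section, we prove inequalities in the opposite direction. We fix a homeomorphism from $\mathbb R^\ell$ onto an open ball in $T$, and thereby regard $F$ as defined on $\mathbb R^\ell$.

### 4.1 Families of finite index sets

A *$k$-family* over a finite complex $M$ assigns to each $b\in M$ a $k$-point set $S_b\subset\mathbb R^\ell$ depending continuously on $b$. Its *bundle* $\xi$ is the $\mathbb K$-vector bundle with fibers $\mathbb K^{S_b}$. We work in either of two settings:

* **(C)** $\mathbb K=\mathbb C$, $p$ is a prime, and $e$ is an integer with $1\le e\le(\ell-1)/2$.
* **(R)** $\mathbb K=\mathbb R$, $p=2$, $e=1$ and $\ell\ge2$.

Cohomology has coefficients in $\mathbb F_p$. We write $c=1+c_1+c_2+\cdots$ for the total Chern class in setting (C) and for the total Stiefel–Whitney class in setting (R). Thus $c_i$ has degree $di$.

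**Lemma 4.1.** *Suppose $F[S]$ has full rank for every $k$-point set $S$. Put $\mu:=-m$ if $n\ge km$, and $\mu:=m$ otherwise. Then, for every $k$-family, $c(\xi)^\mu$ vanishes in all degrees above $d|n-km|$.*

*Proof.* The maps $F[S_b]$ form a bundle map of full rank from the trivial bundle of rank $n$ to $\xi^{\oplus m}$. Its kernel in the first case, or its cokernel in the second, is a bundle of rank $|n-km|$ with total class $c(\xi)^\mu$. □

We now look for families on which $c(\xi)^\mu$ has a nonzero component of high degree. Let $\operatorname{Conf}_p(\mathbb R^s)$ be the space of ordered $p$-tuples of distinct points, on which $\mathbb Z/p$ acts freely by cyclic permutation.

**Lemma 4.2.** (Cohen [6]; see [3, Theorem 6.1]) *For a prime $p$ and $s\ge2$, the classifying map induces an injection*

$$H^i(B\mathbb Z/p)\to H^i\big(\operatorname{Conf}_p(\mathbb R^s)/(\mathbb Z/p)\big)\qquad\text{for } i\le(s-1)(p-1).$$

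**Lemma 4.3.** *In either setting, there is an invariant set $Y\subset\operatorname{Conf}_p(\mathbb R^\ell)$ such that $Z:=Y/(\mathbb Z/p)$ is a finite complex of dimension $de(p-1)$, and the bundle $\zeta$ of the resulting $p$-family over $Z$ satisfies*

$$c(\zeta)=1-y,\qquad y\in H^{d(p-1)}(Z),\qquad y^e\ne0,\qquad y^{e+1}=0.$$

*Proof.* In setting (R), take $Y=\{(a,-a)\mid a\in S^1\}$. Then $\zeta$ is the sum of the trivial and the tautological line bundles on $\mathbb RP^1$.

In setting (C), consider the manifold $\operatorname{Conf}_p(\mathbb R^{2e+1})/(\mathbb Z/p)$. The bundle of its $p$-point sets comes from the regular representation of $\mathbb Z/p$. Its total class is therefore $\prod_{a=0}^{p-1}(1+ax)=1-x^{p-1}$, where $x$ is the first Chern class of a nontrivial character. All powers of $x$ are nonzero in $H^*(B\mathbb Z/p)$, so Lemma 4.2 shows that $y:=x^{p-1}$ satisfies $y^e\ne0$ on the manifold. Triangulate the manifold, and let $Z$ be the support of a simplicial cycle on which $y^e$ is nonzero. Then $y^{e+1}=0$ on $Z$ for dimensional reasons. □

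The next proposition nests this family inside itself. Nested configurations are a standard device [1], and nonvanishing results for the exponents $\mu=-1$ and $\mu=e$ appear in [2, 7] and [10], respectively. We need general exponents of both signs.

**Proposition 4.4.** *In either setting, suppose $p>e$, and let $\mu$ be an integer with $\binom\mu e\not\equiv0\pmod p$. Then, for every $k\ge1$, there is a $k$-family for which $c(\xi)^\mu$ is nonzero in degree $de\,g_p(k)$.*

*Proof.* We first show that, for every power $q$ of $p$, there is a $q$-family over a complex $M$ of dimension $de(q-1)$ such that $c(\xi)^\mu$ is nonzero in that top degree. For $q=1$ take a point. For $q=p$ take Lemma 4.3, where the top component is $(-1)^e\binom\mu e y^e$.

Suppose the family has been constructed for some $q\ge p$, and put $r:=e(q-1)$. The complex

$$M':=(Y\times M^p)/(\mathbb Z/p)$$

has dimension $de(p-1)+pdr=de(pq-1)$, and it fibers over $Z$ with fiber $M^p$. For small $\delta>0$, the assignment

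$$[(a_1,\dots,a_p),(b_1,\dots,b_p)]\longmapsto\bigcup_{i=1}^p(a_i+\delta S_{b_i})$$

is a $pq$-family over $M'$. Let $\xi'$ be its bundle.

A bundle $E$ on $M$ gives a bundle $E^\sharp:=(Y\times E^p)/(\mathbb Z/p)$ on $M'$. This operation preserves direct sums. It sends $\xi$ to $\xi'$, and it sends the trivial line bundle to the pullback of $\zeta$.

Since $\dim M=dr$, every $\mathbb K$-bundle on $M$ of rank greater than $r$ splits off a trivial line. Hence there is a bundle $E$ of rank $r$ with

$$\mu[\xi]=[E]+(\mu q-r)[\mathbb K]$$

in the Grothendieck group of bundles on $M$. By the induction hypothesis, $\beta:=c_r(E)\neq0$. Applying $\sharp$ and taking total classes gives

$$c(\xi')^\mu=c(E^\sharp)(1-y)^{\mu q-r}.$$

Now $\mu q-r\equiv e\pmod p$, and $(1-y)^p=1-y^p=1$ because $p>e$. Thus $c(\xi')^\mu=c(E^\sharp)(1-y)^e$. Since $E^\sharp$ has rank $pr$, the component of top degree is

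$$(-1)^e\,y^e\,c_{pr}(E^\sharp). \tag{4.1}$$

To see that (4.1) is nonzero, we use the Serre spectral sequence of $M'\to Z$. No differential enters or leaves its top corner, so

$$H^{\dim M'}(M')\cong H^{\dim Z}\big(Z;\,H^{dr}(M)^{\otimes p}\big).$$

Here the monodromy permutes the tensor factors cyclically. No signs occur, because $dr$ is even or $p=2$. The class $c_{pr}(E^\sharp)$ restricts to $\beta^{\otimes p}$ on the fiber, so (4.1) corresponds to $\pm y^e\otimes\beta^{\otimes p}$.

Choose a linear functional $\varphi$ on $H^{dr}(M)$ with $\varphi(\beta)=1$. Then $\varphi^{\otimes p}$ is invariant under the monodromy, and it maps $y^e\otimes\beta^{\otimes p}$ to $y^e\ne0$. This completes the induction.

Finally, write $k$ as a sum of $\alpha_p(k)$ powers $q_i$ of $p$. Translate the corresponding families far apart, and take their union over the product of their bases. By the Künneth formula, $c(\xi)^\mu$ is nonzero in degree $\sum_ide(q_i-1)=de\,g_p(k)$. □

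### 4.2 Distance from the multiples of $m$

**Theorem 4.5.** *Suppose $F[S]$ has full rank for every $k$-point set $S\subset T$.*

i) *Let $\mathbb K=\mathbb R$ or $\mathbb C$, and let $1\le e\le(\ell-1)/2$. If the prime $p$ divides none of $m-e+1,\dots,m+e-1$, then $|n-km|\ge e\,g_p(k)$.*

ii) *If $\mathbb K=\mathbb R$, $\ell\ge2$ and $m$ is odd, then $|n-km|\ge g_2(k)$.*

iii) *If $\mathbb K=\mathbb R$, $\ell\ge3$ and $m\equiv2\pmod4$, then $|n-km|\ge2g_2(k)$.*

*Proof.* i) As in (P2), we may assume $\mathbb K=\mathbb C$. Since $p$ divides none of $2e-1$ consecutive integers, we have $p\ge2e>e$. The hypothesis also shows that $\binom me$ and $\binom{-m}e$ are nonzero modulo $p$. Apply Lemma 4.1 and Proposition 4.4 in setting (C).

ii) Apply the same two results in setting (R).

iii) Take the complex bundle $\xi$ given by Proposition 4.4 in setting (C), with $p=2$ and $e=1$. Use the odd exponent $\mu=-m/2$ if $n\ge km$, and $\mu=m/2$ otherwise. The real bundle with fibers $(\mathbb R^m)^{S_b}$ underlies $\xi^{\oplus m/2}$. The total Stiefel–Whitney class of a complex bundle is its total Chern class modulo $2$. So the kernel or cokernel of evaluation is a real bundle of rank $|n-km|$ with total Stiefel–Whitney class $c(\xi)^\mu$. This class is nonzero in degree $2g_2(k)$. □

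## 5 The largest number of parameters

We now combine Sections 3 and 4. For $k=\lfloor n/m\rfloor$, the distances from $n$ to $km$ and to $(k+1)m$ add up to $m$. Lower bounds on these two distances therefore give an upper bound on $k$.

**Lemma 5.1.** *Let $b$ be a positive integer, and suppose $|n-km|\ge b\,g_p(k)$ for all $k\ge1$. Then*

$$n\le\frac{m^2}{2b}+pm\big(1+\log_2(m+p)\big).$$

*If $m=b(2q-3)$ for a power $q\ge p$ of $p$, then $n\le(m+b)^2/(2b)-b$.*

*Proof.* Put $k:=\lfloor n/m\rfloor$. Then $m\ge b(g_p(k)+g_p(k+1))\ge2b\,g_p(k)$. Since $g_p(k)\ge(p-1)\lfloor k/p\rfloor\ge(k-p)/2$, we get $k\le m+p$. Hence

$$k=g_p(k)+\alpha_p(k)\le\frac m{2b}+(p-1)\big(1+\log_2(m+p)\big),$$

and the first bound follows from $n<(k+1)m$.

If $m=b(2q-3)$, then $k\ge q$ would give $m\ge2b\,g_p(q)=2b(q-1)$, which is false. So $n<qm$, and the hypothesis at $q$ yields $n\le qm-b(q-1)=(m+b)^2/(2b)-b$. □

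### 5.1 Order of growth

**Theorem 5.2.**

i) *$N_{\mathbb C}(m)=\infty$ if and only if $\ell\le2$. Moreover, $N_{\mathbb R}(m)=\infty$ if and only if either $\ell=1$, or $\ell=2$ and $m$ is even.*

ii) *The inequalities (1.3) hold for all $\ell\ge3$ and $m\ge1$.*

iii) *For fixed $\ell\ge3$ and $m\to\infty$,*

$$\frac{m^2}{\ell}-m\le N_{\mathbb C}(m)\le\frac{m^2}{2\lfloor(\ell-1)/2\rfloor}+O(m\log^2m).$$

*Proof.* We first prove the lower bounds. Put $\lambda:=\ell/d$ and suppose $m>\lambda$. Let

$$h:=\Big\lfloor\frac{m+\lambda}{2\lambda}\Big\rfloor,\qquad n:=hm-\lfloor\lambda h\rfloor .$$

Then $hm-n+1>\lambda h$ and $n-(h-1)m\ge m-\lambda h\ge\lambda(h-1)$. By Proposition 3.2 and (P1), $n$ is admissible. Thus

$$N_{\mathbb K}(m)\ge h(m-\lambda)\ge\frac{(m-\lambda)^2}{2\lambda}. \tag{5.1}$$

For $\mathbb K=\mathbb C$, this gives the lower bound in iii). For $\mathbb K=\mathbb R$ and $m\ge4\ell$, it gives $N_{\mathbb R}(m)\ge9m^2/(32\ell)\ge(m+m^2/\ell)/5$. For $m\le4\ell$, the constant system $F=I_m$ gives $N_{\mathbb R}(m)\ge m\ge(m+m^2/\ell)/5$.

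Next we prove the upper bounds. Let $\ell\ge3$ and $e:=\lfloor(\ell-1)/2\rfloor$. By Chebyshev's estimate for products of primes, the least prime not dividing $\prod_{|i|<e}(m+i)$ is $O(\log m)$ as $m\to\infty$. Theorem 4.5 i) and Lemma 5.1 then give the upper bound in iii).

For the upper bound in (1.3), let $n$ be admissible over $\mathbb C$, and put $k:=\lfloor n/m\rfloor$. If $k\le1$, then $n<2m$. If $k\ge2$, it suffices to show that

$$k+1\le\frac{4m}{e+1}, \tag{5.2}$$

because $n<(k+1)m$ and $e+1\ge\ell/2$. Let $m_p$ denote the largest power of $p$ dividing $m$.

Suppose first that $m_p\le e$ for some prime $p\le k$. Let $a_\pm\le e$ be the degrees of the polynomials obtained by truncating $(1-y)^{\pm m}\in\mathbb F_p[[y]]$ modulo $y^{e+1}$. Since $(1-y)^m=(1-y^{m_p})^{m/m_p}$, we have $a_+\ge m_p>0$. The product of the two truncations is $1$ modulo $y^{e+1}$ and has positive degree $a_++a_-$. Hence $a_++a_-\ge e+1$.

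Put $s:=\lfloor k/p\rfloor$. Form a $k$-family and a $(k+1)$-family over $Z^s$ from $s$ separated copies of the family in Lemma 4.3, together with some fixed points. For both families, $c(\xi)^{\pm m}$ is nonzero in degree $2a_\pm(p-1)s$ by the Künneth formula. Lemma 4.1 gives

$$n-km\ge a_-(p-1)s,\qquad (k+1)m-n\ge a_+(p-1)s .$$

Adding these yields $m\ge(e+1)(p-1)s$. Since $k+1\le p(s+1)\le4(p-1)s$, we obtain (5.2).

Suppose instead that $m_p\ge e+1$ for every prime $p\le k$. If $k=2$, then $m\ge e+1$ already gives (5.2). If $k\ge3$, the largest prime $p\le k$ is odd, divides $m$, and satisfies $k+1\le2p$ by Bertrand's postulate. So $m\ge m_2\,p\ge(e+1)(k+1)/2$, and (5.2) holds again. Together with (P2), this proves ii).

It remains to prove i). If $\ell\le d$, regard $T$ as a subset of $\mathbb K$. Then $F(t)=(I_m,tI_m,\dots,t^{k-1}I_m)$ is a Chebyshev system for every $k$. Together with (P3), this covers all the infinite cases. Finiteness follows from ii) when $\ell\ge3$. In the real case with $\ell=2$ and $m$ odd, it follows from Theorem 4.5 ii) and Lemma 5.1. □

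### 5.2 Sharp constants and exact values

For complex approximation with $\ell=3,4$, Theorems 3.5 and 4.5 nearly determine the whole set of admissible $n$. For any prime $p$ not dividing $m$, they give

$$|n-km|\ge k-1\ \ (\forall k\ge1)\quad\Longrightarrow\quad n\text{ is admissible}\quad\Longrightarrow\quad|n-km|\ge k-\alpha_p(k)\ \ (\forall k\ge1). \tag{5.3}$$

The same implications hold with $p=2$ for real approximation when $\ell=2$ and $m$ is odd. The two inequalities coincide when $k$ is a power of $p$.

**Theorem 5.3.**

i) *Let $\ell=3$ or $4$. Then $N_{\mathbb C}(m)=m^2/2+O(m\log^2m)$. If $(m+3)/2$ is a power of a prime other than $3$, then $N_{\mathbb C}(m)=(m+1)^2/2-1$.*

ii) *Let $\ell=2$ and let $m$ be odd. Then $N_{\mathbb R}(m)=m^2/2+O(m\log m)$. If $m+3$ is a power of $2$, then $N_{\mathbb R}(m)=(m+1)^2/2-1$.*

iii) *Let $\ell=3$ or $4$, and let $m\equiv2\pmod4$. Then $N_{\mathbb R}(m)=m^2/4+O(m\log m)$. If $m+6$ is a power of $2$, then $N_{\mathbb R}(m)=(m+2)^2/4-2$.*

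*Proof.* Put $k:=\lfloor(m+1)/2\rfloor$ and $n_0(m):=(k+1)m-k$. Then $n_0(m)-km\ge k-1$ and $(k+1)m-n_0(m)=k$. By Theorem 3.5 and (P1), $n_0(m)$ is admissible in cases i) and ii). We have $n_0(m)\ge m^2/2$, and $n_0(m)=(m+1)^2/2-1$ for odd $m$. In case iii), (P3) gives $N_{\mathbb R}(m)\ge2n_0(m/2)=(m+2)^2/4-2$.

For the upper bounds, Theorem 4.5 allows us to apply Lemma 5.1 with the following data:

* in case i), $b=1$ and any prime $p$ not dividing $m$;
* in case ii), $b=1$ and $p=2$;
* in case iii), $b=2$ and $p=2$.

The first bound of that lemma gives the asymptotic formulas, where in case i) we choose $p=O(\log m)$. The second bound gives the exact values. In case i), we use here that a prime $p\ne3$ dividing $q$ does not divide $m=2q-3$. □

**Example 5.4.** Consider $\mathbb C^5$-valued functions on a three-dimensional cube. Theorem 5.3 gives $N_{\mathbb C}(5)=17$. In (5.3), the choice $k=p=2$ excludes $n=10$, and the choice $k=p=3$ excludes $n=14,15,16$. All other $n\le17$ satisfy the sufficient condition. The admissible values are therefore exactly

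$$1,2,\dots,9,\quad 11,12,13,\quad 17 .$$

### 5.3 Size of the solution set

We finally estimate the dimension of the set from which a method such as that of [13] has to select a solution.

**Theorem 5.5.**

i) *Suppose either that $\ell\ge3$, or that $\mathbb K=\mathbb R$, $\ell=2$ and $m$ is odd. There is a constant $C_m$, depending only on $m$, such that every system with $n$ parameters satisfies*

$$\sigma(F)\ge\frac n{m+1}-C_m\log(2n).$$

ii) *If $\ell\le2d$, then for every $n$ there is a polynomial system with $\sigma(F)\le n/(m+1)+m$.*

*In particular, for fixed $m$ in cases i) and ii) of Theorem 5.3, the least possible value of $\sigma(F)$ is $n/(m+1)+O(\log n)$.*

*Proof.* i) Let $k\ge0$ be the largest integer such that $F[S]$ is surjective for all $k$-point sets, so that $km\le n$. Let $p$ be the least prime not dividing $m$. Theorem 4.5 gives $n-km\ge k-\alpha_p(k)$, and hence $km\le n-n/(m+1)+\alpha_p(k)$. For some set $S$ of $k+1$ points, $F[S]$ is not surjective. By Proposition 2.3,

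$$\sigma(F)\ge n-(k+1)m+1\ge\frac n{m+1}-\alpha_p(k)-m+1 .$$

The claim follows from $\alpha_p(k)\le(p-1)(1+\log_2n)$.

ii) Put $k:=\lfloor(n+1)/(m+1)\rfloor$, so that $n-km\ge k-1$. If $k=0$, then $n<m$ and any polynomial system will do. Otherwise, Theorem 3.5 gives a polynomial system that is surjective on all $k$-point sets. A set $S$ on which it is not surjective has more than $k$ points, so $\dim\ker F[S]\le n-km$. Since $k\ge(n+1-m)/(m+1)$, Proposition 2.3 gives $\sigma(F)\le n/(m+1)+m$. □

## 6 Concluding remarks

On a compact index set with nonempty interior in $\mathbb R^\ell$, $\ell\ge3$, uniqueness for all continuous targets in (1.1) is possible with a number of parameters of order $m+m^2/\ell$, and not with more. For fixed $m$ and large $n$, some solution sets have dimension proportional to $n$, however the approximating space is chosen.

The leading constant has been determined only in the three cases of Theorem 5.3. For complex approximation with $\ell\ge5$, the two constants in Theorem 5.2 iii) differ by a factor of at most $\ell/(\ell-2)$. For real approximation with $\ell=3$, we do not know whether $N_{\mathbb R}(m)/m^2$ tends to $1/4$ along all $m$, or whether its behavior depends on $m$ modulo $4$.

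## References

[1] P. V. M. Blagojević, F. R. Cohen, M. C. Crabb, W. Lück, and G. M. Ziegler. *Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art.* Springer, 2021. arXiv:2004.12350.

[2] P. V. M. Blagojević, F. R. Cohen, W. Lück, and G. M. Ziegler. On complex highly regular embeddings and the extended Vassiliev conjecture. *International Mathematics Research Notices*, 2016. arXiv:1410.6052.

[3] P. V. M. Blagojević, W. Lück, and G. M. Ziegler. Equivariant topology of configuration spaces. *Journal of Topology*, 8:414–456, 2015. arXiv:1207.2852.

[4] J. Briançon. Description de $\mathrm{Hilb}^n\,\mathbb C\{x,y\}$. *Inventiones Mathematicae*, 41:45–89, 1977.

[5] J. Buczyński, T. Januszkiewicz, J. Jelisiejew, and M. Michałek. Constructions of $k$-regular maps using finite local schemes. *Journal of the European Mathematical Society*, 21:1775–1808, 2019.

[6] F. R. Cohen. The homology of $\mathcal C_{n+1}$-spaces, $n\ge0$. In *The Homology of Iterated Loop Spaces*, Lecture Notes in Mathematics 533. Springer, 1976.

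[7] F. R. Cohen and D. Handel. $k$-regular embeddings of the plane. *Proceedings of the American Mathematical Society*, 72:201–204, 1978.

[8] P. C. Curtis, Jr. $n$-parameter families and best approximation. *Pacific Journal of Mathematics*, 9:1013–1027, 1959.

[9] J. Jelisiejew and H. Keneshlou. On construction of $k$-regular maps to Grassmannians via algebras of socle dimension two. Preprint, 2021.

[10] R. Karasev, A. Hubard, and B. Aronov. Convex equipartitions: the spicy chicken theorem. *Geometriae Dedicata*, 170:263–279, 2014.

[11] J. C. Mairhuber. On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proceedings of the American Mathematical Society*, 7:609–615, 1956.

[12] È. N. Morozov. Chebyshev subspaces of vector-valued functions. *Mathematical Notes*, 19:209–212, 1976.

[13] T. Okuno, S. Hayashi, and M. Fukushima. A regularized explicit exchange method for semi-infinite programs with an infinite number of conic constraints. Technical Report 2011-013, Kyoto University, 2011. Journal version: *SIAM Journal on Optimization*, 22:1009–1028, 2012.

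[14] G. Sh. Rubinstein. On a method of investigation of convex sets (in Russian). *Doklady Akademii Nauk SSSR*, 102:451–454, 1955.

[15] I. J. Schoenberg and C. T. Yang. On the unicity of solutions of problems of best approximation. *Annali di Matematica Pura ed Applicata*, 54:1–12, 1961.

[16] S. I. Zukhovitskii and S. B. Stechkin. On the approximation of abstract functions. *American Mathematical Society Translations, Series 2*, 16:401–406, 1960.
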